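# A Sharp Concentration Inequality for Poisson Noise using the Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian noise, the squared Euclidean distance measures data misfit, and it is also the exact cost in Maurey's dimension-free concentration inequality. For Poisson noise, Patil, Gurumoorthy and Rajwade gave the first role to the Jensen-Shannon divergence $J$. We ask whether $J$ can also play the second, and show that it can once two photons are added to each count. For independent Poisson counts $y$ with arbitrary intensities, and every convex set $S$,
$$P(y\in S)\;E\exp\Big(2\inf_{z\in S}J(y+2,z+2)\Big)\le 1 .$$
Both the cost and the offset are optimal. Every Csiszár divergence that obeys such an inequality, with any offset, is at most $2J$. With any offset below 2, the left side is unbounded. The inequality extends to ultra log-concave counts and comes with an intensity-free logarithmic Sobolev inequality. It yields Gaussian tail bounds, with the optimal exponent $2/\log 2$, for the square root of the objective value of convex Jensen-Shannon estimators. The proof rests on a new entropy inequality for the integer lattice.

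## 1. Introduction

Many guarantees for signal reconstruction under Gaussian noise follow from one geometric fact. If $y$ is a Gaussian vector with identity covariance and $S\subset\mathbb R^N$ is measurable, then [2]
$$P(y\in S)\;E\exp\Big(\tfrac14\inf_{z\in S}\|y-z\|_2^2\Big)\le 1. \tag{1}$$
The constant $1/4$ is optimal. The cost involves neither the dimension nor the unknown signal, so an estimator can be built from it and calibrated by it.

A photon-limited system instead records
$$y\sim\mathrm{Poisson}(\lambda),\qquad \lambda=\Phi x,$$
where the sensing matrix $\Phi$ and the signal $x$ are non-negative. The noise level varies between detectors and is unknown. For $a,b\ge0$, the generalized Kullback-Leibler divergence and the Jensen-Shannon divergence (JSD) are
$$G(a,b)=a\log\frac ab-a+b,\qquad J(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}.$$
Both are summed over coordinates when applied to vectors.

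Patil, Gurumoorthy and Rajwade [1] use the metric $\sqrt J$ as the data-fidelity term in Poisson compressed sensing. They observe that $\sqrt{J(y,\lambda)}$ has small, nearly Gaussian fluctuations for every $N$ and every intensity they tried. They support this with moment bounds and a central limit approximation.

Their observation concerns the distance from $y$ to a single point. Does it reflect a Poisson counterpart of (1), with the JSD as its exact cost?

### 1.1 Main Contributions

For convex sets the answer is yes, and the correction that discreteness requires can be found exactly.

1. We prove the counterpart of (1) with cost $2J$ and an offset of two photons (Theorem 1). The offset is needed only where a count has to be raised.
2. We show that $2J$ is the largest possible Csiszár cost and that 2 is its smallest possible offset (Theorem 2). Poisson noise therefore singles out the JSD.
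3. We prove an entropy inequality for general functions of the counts. It charges only the one-photon changes that decrease the function, and its weights do not involve $\lambda$ (Theorem 3).
4. We obtain finite-sample tail bounds with the optimal exponent for JSD-based estimators (Theorem 4).

The closest earlier inequalities ignore added photons, ignore changes of one photon, or use a cost that depends on $\lambda$. To our knowledge, Theorem 1 is the first sharp inequality without these restrictions.

### 1.2 Organization of the Paper

Section 2 states the main theorems, and Section 3 applies them to estimators. Section 4 compares them with earlier work. Section 5 splits the main inequality into two statements about the Poisson likelihood. Section 6 concludes, and Section 7 contains the proofs.

## 2. Main Result

### 2.1 The Noise Model

A measure $\mu$ on $\mathbb Z_{\ge0}$ is *ultra log-concave* (ULC) if its support is an interval and $k!\,\mu_k$ is log-concave on that interval. Poisson and binomial laws are ULC, and conditioning on an interval preserves the property.

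Throughout, $y=(y_1,\dots,y_N)$ has independent ULC coordinates, which need not be identically distributed. We write $\varphi(a)=e^a-1-a$. A scalar added to a vector is added to every entry.

### 2.2 The Jensen-Shannon Divergence with an Offset

Let $D$ be one of $J$, $G$ and $\bar G$, where $\bar G(a,b)=G(b,a)$. Define
$$D^\sharp(y,z)=\sum_{i:\,z_i\le y_i}D(y_i,z_i)+\sum_{i:\,z_i>y_i}D(y_i+2,z_i+2).$$
Each $D$ is jointly convex and homogeneous, hence subadditive, and it vanishes on the diagonal. A common offset can therefore only decrease it. In particular,
$$D^\sharp(y,z)\ge D(y+2,z+2). \tag{2}$$
The function $\rho(y,z)=\sqrt{J(y+2,z+2)}$ is a metric, because $\sqrt J$ is a metric on non-negative vectors ([3]; [1, Lemma 1]).

### 2.3 Theorems on Concentration

**Theorem 1.** Let $f:\mathbb R_{\ge0}^N\to[0,\infty)$ be convex, and set $Qf(y)=\inf_{z\ge0}\{f(z)+2J^\sharp(y,z)\}$. Then
$$E\,e^{Qf(y)}\;E\,e^{-f(y)}\le1. \tag{3}$$
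For every non-empty convex set $S\subset\mathbb R^N_{\ge0}$,
$$P(y\in S)\;E\exp\Big(2\inf_{z\in S}J^\sharp(y,z)\Big)\le1. \tag{4}$$

Three comments follow.

1. By (2), both statements also hold with $\rho^2$ in place of $J^\sharp$. Hence $P(y\in S)\,P(\rho(y,S)\ge r)\le e^{-2r^2}$.
2. For Poisson counts, (4) is an equality at $S=\{0\}$ for every $\lambda$. The two factors are $e^{-\sum\lambda_i}$ and $E\,2^{\sum y_i}=e^{\sum\lambda_i}$.
3. At high intensity and near $\lambda$, the leading term of the cost is $\sum_i(y_i-z_i)^2/(4\lambda_i)$. This is the cost in (1), in standardized units.

By a *Csiszár cost* we mean a convex, positively homogeneous, lower semicontinuous function $d:[0,\infty)^2\to[0,\infty]$ that is finite on $(0,\infty)^2$ and zero on the diagonal. For $\beta\ge0$, call $(d,\beta)$ *admissible* if
$$\sup\;P(y\in S)\;E\exp\Big(\inf_{z\in S}\sum_i d(y_i+\beta,z_i+\beta)\Big)<\infty .$$
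The supremum is over all $N$, all product Poisson laws and all non-empty convex $S\subset\mathbb R_{\ge0}^N$.

**Theorem 2.**

1. If $(d,\beta)$ is admissible for some $\beta$, then $d\le2J$ everywhere.
2. The pair $(2J,\beta)$ is admissible if and only if $\beta\ge2$.

Thus the JSD cost cannot be increased at even one ratio $z_i/y_i$, however large an offset is allowed.

The next result needs no convexity. Write $\mathrm{Ent}(X)=E[X\log X]-EX\log EX$, and let $\nabla_i^\pm g(y)=(g(y)-g(y\pm e_i))_+$. Set $\nabla_i^-g(y)=0$ when $y_i=0$.

**Theorem 3.** For every bounded $g:\mathbb Z_{\ge0}^N\to\mathbb R$,
$$\mathrm{Ent}(e^{g})\le E\Big[e^{g}\sum_i\Big((y_i+2)\,\varphi(\nabla_i^+g)+y_i\,\varphi(-\nabla_i^-g)\Big)\Big]. \tag{5}$$
The number 2 cannot be lowered, even for a single Poisson count.

Applying (5) to $\varepsilon g$ and letting $\varepsilon\downarrow0$ gives
$$\mathrm{Var}(g)\le E\sum_i\Big((y_i+2)(\nabla_i^+g)^2+y_i(\nabla_i^-g)^2\Big). \tag{6}$$

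## 3. Consequences for Jensen-Shannon Estimators

Put $\kappa=2/\log2\approx2.885$.

**Theorem 4.** Let $F:\mathbb R^N_{\ge0}\to[0,\infty)$ be 1-Lipschitz for $\rho$, with $F^2$ convex. Let $m=(EF(y)^2)^{1/2}$ and $u\ge0$.

1. Each of $P(F(y)\ge m+u)$ and $P(F(y)\le m-u)$ is at most $e^{-\kappa u^2}$.
2. If $y\sim\mathrm{Poisson}(\Phi x)$, then
$$P\Big(\sqrt{J(y+2,\Phi x+2)}\ge\sqrt{N/8}+u\Big)\le e^{-\kappa u^2}.$$
3. In the upper-tail bounds, $\kappa$ cannot be increased, even if a constant prefactor is allowed.

We make two comments.

1. Part 2 gives a constraint radius for the offset version of problem (P2) in [1]. It is valid for every $N$, $\Phi$ and $x$, without a normal approximation or a minimum intensity. Its leading term is $0.354\sqrt N$. The radius proposed in [1] for the statistic without offset is $0.915\sqrt N$.
2. Part 1 also covers statistics that are not sums over detectors. Let $C$ be a non-empty convex set of non-negative signals, let $\mathrm{pen}\ge0$ be finite and convex, and put
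$$F(y)^2=\inf_{x'\in C}\{J(y+2,\Phi x'+2)+\mathrm{pen}(x')\}.$$
An $\ell_1$ penalty gives the offset form of (P4) in [1]. Joint convexity of $J$ makes $F^2$ convex. Also, $F$ is an infimum of functions $\sqrt{\rho(\cdot,z)^2+c}$ with $c\ge0$, so it is 1-Lipschitz. The true signal need not belong to $C$.

## 4. Relation to Prior Work

The work in [1], and its counterpart for variance-stabilizing transforms [4], concerns the misfit at the true signal. The results closest to ours come from concentration of measure. They fall into three groups.

### 4.1 Comparison with convex distance and weak transport inequalities

Reitzner [7] carried Talagrand's convex distance inequality [5] over to Poisson processes. Gozlan, Herry and Peccati [8] proved a transport version based on Dembo's costs [6]. One of these costs is a multiple of $u\mapsto J(1,1-u)$. For Poisson counts and coordinatewise non-decreasing $f$, (3) is therefore essentially contained in their work.

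Their cost depends only on $(1-z_i/y_i)_+$. It vanishes whenever $z\ge y$, so it cannot bound the JSD between $y$ and $z$. The new part of Theorem 1 is the sharp charge for raising a count. Gozlan, Roberto, Samson and Tetali [9] obtain weak transport inequalities for the Poisson law with costs that depend on $\lambda$.

### 4.2 Comparison with discrete Prékopa-Leindler inequalities

The inequality of Klartag and Lehec [10] and its entropic form [11] give a two-sided, intensity-free cost on the lattice, with no convexity assumption. That cost is zero when $y$ and $z$ differ by one photon in every detector, although $J(y,z)$ can then be of order $N$.

| Source | Cost per detector | Free of $\lambda$ | Remark |
|---|---|---|---|
| [7, 8] | based on $(1-z/y)_+$ | yes | zero for $z\ge y$ |
| [9] | a function of $z-y$ and $\lambda$ | no | needs the intensities |
| [10, 11] | $\log\dfrac{y!\,z!}{\lfloor\frac{y+z}2\rfloor!\,\lceil\frac{y+z}2\rceil!}$ | yes | zero for $z=y\pm1$ |
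| Theorem 1 | $2J^\sharp(y,z)$ | yes | zero only for $z=y$ |

### 4.3 Comparison with modified logarithmic Sobolev inequalities

For Poisson counts and non-decreasing $g$, (5) is Wu's inequality [12]. For general $g$, Bachmann and Peccati [13] split Wu's energy into removals and insertions, with insertions weighted by the intensity. Theorem 3 uses the observable weight $y_i+2$. Wu-type inequalities for ULC laws appear in [14, 15], and a weighted multivariate version appears in [16].

Our proofs borrow several ideas. Tensorization follows [2], and the passage from (5) to an infimum convolution follows Bobkov, Gentil and Ledoux [17]. Lemma 3 is a lattice analogue of Cordero-Erausquin's above-tangent inequality [18]. Lemma 2 uses a Bessel ratio bound of the kind studied by Amos [19]. Lemma 1, which drives the argument, appears to be new.

## 5. Relation between Theorem 1 and the Poisson Likelihood

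One has $2J(y,z)=\min_w\{G(y,w)+G(z,w)\}$. Thus $2J$ is the log likelihood ratio for testing whether two exposures share a mean. Theorem 1 splits in the same way. Define
$$Lf(y)=\inf_{z\ge0}\{f(z)+G^\sharp(y,z)\},\qquad Rf(y)=\inf_{z\ge0}\{f(z)+\bar G^\sharp(y,z)\}.$$

**Theorem 5.** For every convex $f:\mathbb R^N_{\ge0}\to[0,\infty)$,
$$\log E\,e^{Lf}\le Ef, \tag{7}$$
$$E\,Rf\le-\log E\,e^{-f}. \tag{8}$$

We will use the dual forms of the three costs. Put $\beta_\delta=2$ for $\delta>0$ and $\beta_\delta=0$ otherwise. For scalars $y,z\ge0$,
$$\begin{aligned}
G^\sharp(y,z)&=\sup_{\delta<1}\;\{(y+\beta_\delta)\log(1-\delta)+(z+\beta_\delta)\delta\},\\
\bar G^\sharp(y,z)&=\sup_{\delta>-1}\{(z+\beta_\delta)\log(1+\delta)-(y+\beta_\delta)\delta\},\\
2J^\sharp(y,z)&=\sup_{|\delta|<1}\{(y+\beta_\delta)\log(1-\delta)+(z+\beta_\delta)\log(1+\delta)\}.
\end{aligned}\tag{9}$$
With a constant $\beta$ in place of $\beta_\delta$, differentiation shows that these suprema are the corresponding divergences at $(y+\beta,z+\beta)$. Each objective is concave, and at $\delta=0$ it has value 0 and slope $z-y$ for every $\beta$. So only those $\delta$ with the sign of $z-y$ matter, which proves (9). The matching slopes also show that the objectives in (9) are concave in $\delta$.

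## 6. Conclusion

On convex sets, the Jensen-Shannon divergence plays for Poisson noise the role that the quadratic cost plays for Gaussian noise. It is the largest Csiszár cost that works at all intensities and in all dimensions, and it needs an offset of exactly two photons. This gives a finite-sample geometric form to the variance stabilization observed in [1].

We have not determined the best multiple of $J$ for offsets below 2. It would also be useful to extend Theorem 1 to dependent counts, starting with multinomial histograms.

## 7. Appendix

We first prove three one-dimensional lemmas. They give Theorem 3, then Theorem 5, and then Theorem 1. In the lemmas, $K=\{l,\dots,n\}\subset\mathbb Z_{\ge0}$, and weights on $K$ are extended by zero.

### 7.1 Three Lemmas

For weights $q$ on $K$, $y\in K$ and $\tau\ge0$, put
$$q^\tau_y=\sum_{k\ge0}\frac{\tau^k}{k!}\,q_{y+k}.$$

**Lemma 1.** Let $p,q$ be positive weights on $K$ with equal total mass, such that
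$$\sum_{k\le j}q_k\le\sum_{k\le j}p_k\quad\text{for all }j. \tag{10}$$
Define
$$M_y(q)=\sup_{\tau\ge0}\;e^{-\tau p_{y+1}/p_y}\,\frac{q_y^\tau}{p_y}.$$
Then $\sum_{y\in K}p_y\log M_y(q)\ge0$.

*Proof.* We use induction on $|K|$. If $|K|=1$, the sum is zero.

Otherwise, let $\sigma$ be the common mass. Put $\sigma(\tau)=\sum_{y\in K}q_y^\tau$ and $\bar q^{\,\tau}=\sigma q^\tau/\sigma(\tau)$. The polynomial $q_l^\tau$ has higher degree than the other $q^\tau_y$, so $\bar q^{\,\tau}_l\to\sigma>p_l$ as $\tau\to\infty$. Hence there is a first time $T\ge0$ at which (10), with $\bar q^{\,\tau}$ in place of $q$, is an equality for some $j$ with $l\le j<n$. All the inequalities (10) remain valid up to time $T$.

Since $\frac{d}{d\tau}q_y^\tau=q_{y+1}^\tau$, for $\tau\le T$ we have
$$(\log\sigma(\tau))'=1-\bar q^{\,\tau}_l/\sigma\ge1-p_l/\sigma .$$
Therefore $\sigma\log(\sigma(T)/\sigma)\ge T(\sigma-p_l)$.

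The identity $(q^T)^\tau=q^{T+\tau}$ gives
$$M_y(q)\ge e^{-Tp_{y+1}/p_y}\,\frac{\sigma(T)}\sigma\,M_y(\bar q^{\,T}).$$
Take logarithms, multiply by $p_y$ and sum. Since $\sum_{y\in K}p_{y+1}=\sigma-p_l$, we obtain
$$\sum_yp_y\log M_y(q)\ge\sum_yp_y\log M_y(\bar q^{\,T}).$$

Now cut $K$ between $j$ and $j+1$. The restrictions of $p$ and $\bar q^{\,T}$ to each block satisfy the hypotheses. Computing $M_y$ within its block cannot increase it:

- for $y>j$, it is unchanged;
- for $y<j$, non-negative terms are dropped;
- for $y=j$, the supremum is replaced by the value at $\tau=0$.

The induction hypothesis for the two blocks completes the proof. $\square$

Write $(b)_k=b(b+1)\cdots(b+k-1)$ and $B_b(x)=\sum_{k\ge0}x^k/(k!\,(b)_k)$.

**Lemma 2.** For $b>0$ and $a,t\ge0$,
$$\log B_b(bte^a)\le t+(b+1)\varphi(a).$$

*Proof.* Comparing coefficients gives
$$B_b'=\frac{B_{b+1}}b,\qquad B_b=B_{b+1}+\frac{xB_{b+2}}{b(b+1)}.$$
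Since $(b)_k(b+2)_k\le(b+1)_k^2$, the Cauchy-Schwarz inequality gives $B_{b+1}^2\le B_bB_{b+2}$. The ratio $r=B_b/B_{b+1}\ge1$ therefore satisfies $r(r-1)\ge x/(b(b+1))$.

Define $s=s(x)\ge1$ by $x=b(b+1)s(s-1)$. Then $r\ge s$, so $(\log B_b)'\le1/(bs)$. The function $1/s-e^{-a}$ is positive only for $s<e^a$. Hence, for all $x\ge0$,
$$\log B_b(x)-\frac{xe^{-a}}b\le(b+1)\int_1^{e^a}\Big(\frac1s-e^{-a}\Big)(2s-1)\,ds=(b+1)\varphi(a).\qquad\square$$

The offset 2 arises when this lemma is used with $b=y+1$.

**Lemma 3.** Let $\mu$ be a ULC measure with support $K$, not necessarily normalized. Let $p=e^u\mu$ and $q=e^v\mu$ have equal mass, where $u,v:K\to\mathbb R$. Suppose that for each $y\in K$ there are real numbers $c_y,\gamma_y$ and $a_y^+,a_y^-\ge0$ with
$$\begin{aligned}
v(z)&\le c_y+\gamma_y(z-y)&&\text{for all }z\in K,\\
u(y+1)-u(y)&\ge\gamma_y-a_y^+&&\text{if }y+1\in K,\\
u(y)-u(y-1)&\le\gamma_y+a_y^-&&\text{if }y-1\in K.
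\end{aligned}$$
Then
$$\sum_yp_y\,(u(y)-c_y)\le\sum_yp_y\big[(y+2)\varphi(a_y^+)+y\,\varphi(-a_y^-)\big]. \tag{11}$$

*Proof.* Let $W_j=\sum_{k\le j}(p_k-q_k)$. There are three cases.

*Case 1: all $W_j\ge0$.* Fix $y$ and put $r=(y+1)\mu_{y+1}/\mu_y$. Ultra log-concavity gives $\mu_{y+k}\le\mu_yr^k/(y+1)_k$. With $t=\tau re^{\gamma_y-a_y^+}/(y+1)$, the hypotheses imply
$$\tau\frac{p_{y+1}}{p_y}\ge t,\qquad \frac{q_y^\tau}{p_y}\le e^{c_y-u(y)}B_{y+1}\big((y+1)te^{a_y^+}\big).$$
By Lemma 2, $\log M_y(q)\le c_y-u(y)+(y+2)\varphi(a_y^+)$. Lemma 1 now gives (11).

*Case 2: all $W_j\le0$.* Apply Lemma 1 with the order of $K$ reversed. Put $r=\mu_{y-1}/(y\mu_y)$ if $y>l$, and $r=0$ if $y=l$. Ultra log-concavity gives $\mu_{y-k}\le\mu_yr^k\,y!/(y-k)!$ for $0\le k\le y$. With $t=\tau re^{-\gamma_y-a_y^-}$,
$$\tau\frac{p_{y-1}}{p_y}\ge yt,\qquad \sum_{k\ge0}\frac{\tau^kq_{y-k}}{k!\,p_y}\le e^{c_y-u(y)}\big(1+te^{a_y^-}\big)^y .$$
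Moreover,
$$\log(1+te^a)=a+\log(e^{-a}+t)\le t+\varphi(-a).$$
The reversed quantity $M_y$ thus satisfies $\log M_y\le c_y-u(y)+y\varphi(-a_y^-)$, and (11) follows.

*Case 3: $W$ takes both signs.* We use induction on $|K|$. Since $W_n=0$, there are $j$ with $l<j<n$ and $w\in[0,1]$ such that $W_{j-1}+w(p_j-q_j)=0$.

Let $\mu'$ equal $\mu$ below $j$, equal $w\mu_j$ at $j$, and vanish above $j$. Put $\mu''=\mu-\mu'$. Both measures are ULC, because lowering an end value preserves log-concavity. Both have smaller support than $\mu$, and under each of them $e^u$ and $e^v$ have equal integrals. The other hypotheses are inherited. So (11) holds for $\mu'$ and for $\mu''$, and adding the two inequalities gives it for $\mu$. $\square$

### 7.2 Proof of Theorem 3

In Theorems 3 and 5 we may assume finite supports. Indeed, conditioning on $\max_iy_i\le n$ preserves independence and ultra log-concavity. As $n\to\infty$, the conditional expectation of any fixed bounded or non-negative function converges to its expectation.

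For $N=1$, apply Lemma 3 with
$$u=g-\log Ee^g,\qquad v=0,\qquad c_y=\gamma_y=0,\qquad a_y^\pm=\nabla^\pm g(y).$$
This gives (5).

For general $N$, use subadditivity of entropy under a product law [21, Theorem 4.10]. It states that $\mathrm{Ent}(X)\le\sum_iE\,\mathrm{Ent}_i(X)$, where $\mathrm{Ent}_i$ is taken in coordinate $i$ with the others fixed. Apply the case $N=1$ to each term. Optimality of the number 2 is proved in Section 7.5. $\square$

### 7.3 Proof of Theorem 5

First let $N=1$, with support $K$. Restrict the infima defining $Lf$ and $Rf$ to $[l,n]$, and replace $f$ there by the linear interpolation of its values on $K$. These changes can only increase $Lf$ and $Rf$.

The objectives in (9) are continuous, affine in $z$ and concave in $\delta$. The minimax theorem on the compact interval $[l,n]$ therefore lets us exchange the infimum and the supremum. The resulting minima over $z$ are attained on $K$.

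**Step 1: inequality (8).** The exchange gives
$$Rf(y)\le\sup_{\delta>-1}\{m_\delta-(y+\beta_\delta)\delta\},\qquad m_\delta=\min_{z\in K}\{f(z)+(z+\beta_\delta)\log(1+\delta)\}.$$
Choose any $\delta=\delta(y)>-1$ for each $y\in K$, and put $Z=Ee^{-f}$. Apply Lemma 3 with $u=0$, $v=-f-\log Z$ and
$$\gamma_y=\log(1+\delta),\qquad a_y^\pm=(\pm\gamma_y)_+,\qquad c_y=(y+\beta_\delta)\gamma_y-m_\delta-\log Z .$$
The bracket in (11) equals $(y+\beta_\delta)(\delta-\gamma_y)$. Hence
$$E[m_\delta-(y+\beta_\delta)\delta]\le-\log Z.$$
Optimizing over each $\delta(y)$ proves (8).

**Step 2: inequality (7).** This time the exchange gives
$$Lf(y)\le\sup_{\delta<1}\{m'_\delta+(y+\beta_\delta)\log(1-\delta)\},\qquad m'_\delta=\min_{z\in K}\{f(z)+(z+\beta_\delta)\delta\}.$$
Fix a finite non-empty set $\mathcal D\subset(-\infty,1)$. For $0\le t\le1$, define
$$g_t(y)=\max_{\delta\in\mathcal D}\{t\,m'_\delta+(y+\beta_\delta)\log(1-t\delta)\},\qquad \Psi(t)=\log Ee^{g_t}.$$
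These functions are Lipschitz in $t$. Take a time $t>0$ at which $g_t(y)$ is differentiable for every $y\in K$. Let $\delta$ attain the maximum at $y$, and put $a=-\log(1-t\delta)$. Then
$$g_t(y)-t\,\partial_tg_t(y)=(y+\beta_\delta)\varphi(a),\qquad g_t(y')\ge g_t(y)-a(y'-y)\ \text{ for all }y'.$$
The second relation gives $\nabla^\pm g_t(y)\le(\pm a)_+$. Since $a$ has the sign of $\delta$, Theorem 3 yields
$$\mathrm{Ent}(e^{g_t})\le E\big[e^{g_t}(g_t-t\,\partial_tg_t)\big].$$
Only finitely many values of $g_t$ enter here, so its boundedness is not an issue.

The last inequality says that $t\Psi'(t)\le\Psi(t)$ for almost every $t$. Thus $\Psi(t)/t$ is non-increasing, and
$$\Psi(1)\le\lim_{t\downarrow0}\frac{\Psi(t)}t=E\max_{\delta\in\mathcal D}\{m'_\delta-(y+\beta_\delta)\delta\}\le Ef.$$
Choosing $\mathcal D$ to contain a near-optimal $\delta$ for each $y\in K$ proves (7).

**Step 3: tensorization.** Use induction on $N$, and write $y=(y',y_N)$. Let $E'$, $L'$ and $R'$ act on the first $N-1$ coordinates.

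For (7), put $h(s)=E'f(y',s)$, which is convex. For every $s\ge0$,
$$E'e^{Lf(y)}\le e^{G^\sharp(y_N,s)}\,E'e^{L'f(y',s)}\le e^{G^\sharp(y_N,s)+h(s)}.$$
Hence $E'e^{Lf}\le e^{Lh(y_N)}$, and the one-dimensional case finishes the proof.

For (8), put $h(s)=E'R'f(y',s)$. This function is finite and non-negative. It is convex because partial minimization preserves convexity. For every $s$ we have $E'Rf(y)\le h(s)+\bar G^\sharp(y_N,s)$, so $E'Rf(y)\le Rh(y_N)$. The induction hypothesis gives $e^{-h(s)}\ge E'e^{-f(y',s)}$. Therefore
$$E\,Rf\le-\log Ee^{-h(y_N)}\le-\log Ee^{-f}.\qquad\square$$

### 7.4 Proof of Theorem 1

By (9), $\bar G^\sharp$ is jointly convex. So $Rf$ is convex, and $0\le Rf\le f$. Using the same $\delta$ in the first two lines of (9) shows that
$$G^\sharp(y,w)+\bar G^\sharp(w,z)\ge2J^\sharp(y,z).$$
Thus $Qf\le L(Rf)$. Theorem 5 now gives
$$\log Ee^{Qf}\le E\,Rf\le-\log Ee^{-f},$$
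which is (3).

For (4), take $f_k(z)=k\inf_{w\in S}\|z-w\|_2$. Then $Ee^{-f_k}\ge P(y\in S)$. The function $J^\sharp(y,\cdot)$ is continuous and has compact sublevel sets, so $Qf_k(y)$ increases to $2\inf_{z\in S}J^\sharp(y,z)$. Monotone convergence completes the proof. $\square$

### 7.5 Proof of Theorem 2

**Step 1: a necessary condition.** Let $(d,\beta)$ be admissible, and let $Y\sim\mathrm{Poisson}(\lambda)$ be a single count. Let $f$ be convex on $[0,\infty)$ with at most linear growth. Suppose that
$$g(y)\le f(z)+d(y+\beta,z+\beta)$$
for all integers $y\ge0$ and all reals $z\ge0$. We claim that
$$Ee^{g(Y)}\,Ee^{-f(Y)}\le1. \tag{12}$$

Let $m$ be the mean of $f$ under the law of $Y$ tilted by $e^{-f}$. Fix $\eta>0$, take $N$ independent copies of $Y$, and put $S=\{z:\sum_if(z_i)\le N(m+\eta)\}$. The law of large numbers under the tilted law gives
$$P(y\in S)\ge(1-o(1))\,(Ee^{-f})^N\,e^{N(m-\eta)}.$$
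The cost of moving from $y$ to $S$ is at least $\sum_ig(y_i)-N(m+\eta)$. Admissibility therefore forces $(Ee^g\,Ee^{-f})^Ne^{-2N\eta}$ to stay bounded as $N\to\infty$. Letting $\eta\downarrow0$ proves (12).

**Step 2: maximality of $2J$.** Fix $a,b>0$. By convexity and homogeneity, some linear function $(s,t)\mapsto us+vt$ lies below $d$ and equals it at $(a,b)$. Apply (12) with $g(y)=u(y+\beta)$ and $f(z)=-v(z+\beta)$. This gives
$$\beta(u+v)+\lambda(e^u+e^v-2)\le0\quad\text{for all }\lambda>0.$$
Hence $e^u+e^v\le2$. With $\delta=e^v-1\in(-1,1)$,
$$d(a,b)=ua+vb\le a\log(1-\delta)+b\log(1+\delta)\le2J(a,b).$$
Lower semicontinuity extends the bound to the boundary.

**Step 3: minimality of the offset.** Offsets $\beta\ge2$ are admissible by Theorem 1 and Section 2.2. Now let $\beta<2$.

Let $h$ be the linear interpolation of $k\mapsto1/(k+1)$, which is convex. Put
$$\Delta_y=h(y)-h(y+1)=\frac1{(y+1)(y+2)},\qquad \delta_y=e^{\varepsilon\Delta_y}-1,$$
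where $\varepsilon>0$ is small. For all $z\ge0$,
$$\varepsilon h(z)\ge\varepsilon h(y)-(z-y)\log(1+\delta_y),$$
$$2J(y+\beta,z+\beta)\ge(z-y)\log(1+\delta_y)+(y+\beta)\log(1-\delta_y^2).$$
So the functions $f=\varepsilon h$ and $g(y)=\varepsilon h(y)+(y+\beta)\log(1-\delta_y^2)$ satisfy the condition in Step 1. Uniformly in $y$,
$$g(y)=\varepsilon h(y)-\varepsilon^2(y+\beta)\Delta_y^2+O(\varepsilon^3).$$
If $(2J,\beta)$ were admissible, expanding (12) to second order would give
$$\mathrm{Var}\,h(Y)\le E[(Y+\beta)\Delta_Y^2]. \tag{13}$$

Direct computation shows that
$$h(y)^2=\Delta_y+(y+2)\Delta_y^2,\qquad Eh(Y)=\frac{1-e^{-\lambda}}\lambda,\qquad E\Delta_Y=\frac{1-(1+\lambda)e^{-\lambda}}{\lambda^2}.$$
Consequently,
$$\mathrm{Var}\,h(Y)-E[(Y+\beta)\Delta_Y^2]=(2-\beta)\,E\Delta_Y^2-\frac{e^{-\lambda}(e^{-\lambda}-1+\lambda)}{\lambda^2}.$$
Since $E\Delta_Y^2\ge(E\Delta_Y)^2\sim\lambda^{-4}$, the right side is positive for large $\lambda$. This contradicts (13).

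Inequality (5) with $\beta$ in place of 2 would also imply (13), through (6). This proves the optimality claim in Theorem 3. $\square$

### 7.6 Proof of Theorem 4

We use two comparisons of a standard type (cf. [20]):
$$\kappa J(a,b)\le G(a,b),\qquad J(a,b)\le\tfrac12(\sqrt a-\sqrt b)^2. \tag{14}$$
By homogeneity it suffices to check them at $b=1$. In each case, the difference of the two sides and its derivative vanish at $a=1$.

For the first comparison, the difference $G-\kappa J$ has second derivative
$$\frac{a+1-1/\log2}{a(a+1)}.$$
It is convex, hence non-negative, for $a\ge1/\log2-1$. It is concave before that point and vanishes at 0, so it is non-negative there too. For the second comparison, the difference has second derivative $\frac1{4a^{3/2}}-\frac1{2a(a+1)}\ge0$.

**Part 1.** The Lipschitz condition makes $F^2$ grow at most linearly, so $m<\infty$. For $\alpha>0$, put $\theta=\alpha\kappa/(\alpha+\kappa)$. By (2), (14) and the symmetry of $J$, both $L(\alpha F^2)(y)$ and $R(\alpha F^2)(y)$ are at least
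$$\inf_z\{\alpha F(z)^2+\kappa(F(y)-F(z))^2\}\ge\theta F(y)^2.$$
Theorem 5 gives
$$\log Ee^{\theta F^2}\le\alpha m^2,\qquad \log Ee^{-\alpha F^2}\le-\theta m^2.$$
For $r>m$, Markov's inequality with $\alpha=\kappa(r-m)/m$ gives $P(F\ge r)\le e^{-\kappa(r-m)^2}$. For $0\le r<m$, the choice $\alpha=\kappa(m-r)/r$ gives $P(F\le r)\le e^{-\kappa(m-r)^2}$. If a denominator vanishes, let $\alpha\to\infty$.

**Part 2.** By Part 1 with $F=\rho(\cdot,\Phi x)$, it suffices to prove $EJ(Y+2,\lambda+2)\le1/8$ for a single count $Y\sim\mathrm{Poisson}(\lambda)$. Put $\ell=\lambda+2$.

Apply (6) to bounded truncations of the increasing function $\sqrt{y+2}$, and pass to the limit. With Jensen's inequality, this gives
$$\mathrm{Var}\sqrt{Y+2}\le E\frac{Y}{4(Y+1)}\le\frac{\lambda}{4(\lambda+1)}\le\frac14-\frac1{4\ell}.$$
Therefore
$$\big(E\sqrt{Y+2}\big)^2\ge\ell-\frac14+\frac1{4\ell}\ge\Big(\sqrt\ell-\frac1{8\sqrt\ell}\Big)^2.$$
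By (14), $EJ(Y+2,\ell)\le\ell-\sqrt\ell\,E\sqrt{Y+2}\le1/8$.

**Part 3.** Take $N=1$ and $F=\rho(\cdot,\lambda)$, so that $m\le8^{-1/2}$. The event $Y=0$ has probability $e^{-\lambda}$. On this event, $F^2=J(2,\lambda+2)=(1+o(1))\lambda/\kappa$ as $\lambda\to\infty$. No larger exponent is therefore possible. $\square$
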